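# The Clarke Jacobian of the singular value map: a sharp gap from its plenary hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis and Sendov computed the subdifferentials of real-valued functions of singular values. We measure how much scalar information of this kind says about the Clarke Jacobian of the singular value map itself. The Clarke subdifferentials of all linear combinations of singular values determine the plenary hull of the Jacobian. We show that, at a real matrix with $d\ge1$ zero singular values, this hull exceeds the Jacobian by a factor of order at least $d^{1/3}$. If $s\le d$ combinations may be examined jointly, the factor is still of order at least $\min\{d^{1/3}s^{-1/6},(d/s)^{1/2}\}$. Both bounds are sharp up to absolute constants whenever the nonzero singular values are simple, and in particular at the zero matrix.

**Key words and phrases:** singular values, Clarke Jacobian, plenary hull, Birkhoff's theorem, noncommutative Grothendieck inequality, matrix cube.

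**AMS 2020 Subject Classification.** Primary 49J52, 15A18; Secondary 15A60, 46L07, 90C22.

## 1 Introduction

Let $\sigma(X)\in\mathbb R^n$ be the ordered vector of singular values of a real $n\times m$ matrix $X$, where $n\le m$. Lewis and Sendov [13] expressed the subdifferentials of $f\circ\sigma$ through those of $f$, for every function $f$ that is *absolutely symmetric*, meaning invariant under signed permutations. Their proof turns on the inclusion

$$AM\in\operatorname{conv}\big(P_{(-)}(n)_x\,\sigma'(X;M)\big)\quad\text{for all }M.\tag{1}$$

Here $x=\sigma(X)$, the group $P_{(-)}(n)_x$ consists of the signed permutations fixing $x$, and the linear map $A$ takes the diagonal of $M$ in singular bases of $X$ [13, Theorem 6.8]. At $X=0$ this is a form of von Neumann's trace inequality.

Can these results be strengthened from real-valued functions to the vector-valued map $\sigma$? Its Clarke Jacobian is the convex hull of the maps $A$ just described. The natural strengthening would say that (1) characterizes the Jacobian. Equivalently, membership in the Jacobian could be checked against the Clarke subdifferentials of the functions $y^T\sigma$, one at a time. For diagonal matrices at the origin this is true, by the signed form of Birkhoff's theorem on doubly stochastic matrices.

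We show that this statement does not transfer to general matrices, and we determine the size of the failure. Suppose that $X$ has $d\ge1$ zero singular values, and that a candidate $A$ is checked against all families of $s\le d$ linear combinations of singular values. To contain every candidate that passes, the Jacobian must be enlarged by at least a constant times

$$\varphi(d,s):=\min\big\{d^{1/3}s^{-1/6},\ (d/s)^{1/2}\big\}.$$

If the nonzero singular values of $X$ are simple, another constant times $\varphi(d,s)$ suffices, regardless of $m$. At such matrices, condition (1) loses exactly the order $d^{1/3}$, and the rate changes at $s=\sqrt d$. A bounded loss requires $s$ to be proportional to $d$. Our upper bound does not cover repeated nonzero singular values.

The hull obtained for $s=1$ is the plenary hull of Sweetser [16], studied for general Lipschitz maps in [10] and [11]. We know of no earlier estimate of its size for $\sigma$. The nearest results concern positive semidefinite matrices. Gilman, Burer and Balzano [6] showed that the natural relaxation of the convex hull of the tuples $(u_iu_i^T)$, with $u_i$ orthonormal, is inexact. Kotowski and Oszmaniec [12] proved a dimension-free bound for the related problem of simulating quantum measurements by projective ones. Zero singular values behave differently, since here the loss grows as a power of the dimension.

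Two ideas come from elsewhere. We estimate support functions by the noncommutative Grothendieck inequality of Pisier [15] and Haagerup [8], which Naor, Regev and Vidick [14] applied to optimization over orthonormal systems. We also draw on the matrix cube problem, which compares $\max_\pm\|\sum\pm A_i\|$ with a semidefinite bound. For $r\times r$ matrices the worst ratio there has order $\sqrt r$ [2], [9], [3]. Our Gaussian compression extends the argument of Ben-Tal and Nemirovski [2], and Haar-distributed matrices serve as extremal examples in [3]. What we add is the treatment of the trace norm constraint, which produces the exponent $1/3$, and matching estimates for tests of every rank $s$.

## 2 The Jacobian and its hulls

The space $M_{n,m}$ of real $n\times m$ matrices has the inner product $\langle X,Y\rangle=\operatorname{tr}X^TY$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. On vectors, $\|\cdot\|$ is the Euclidean norm. A *contraction* is a matrix of spectral norm at most one.

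A linear map $A:M_{n,m}\to\mathbb R^n$ is identified with the tuple $(A_1,\dots,A_n)$ for which $(AM)_i=\langle A_i,M\rangle$. Its adjoint is $A^*y=\sum y_iA_i$, and its *rank* is $\dim\operatorname{span}\{A_i\}$. Tuples are paired by $\langle A,B\rangle=\sum\langle A_i,B_i\rangle$.

The *Clarke Jacobian* $\partial^cg(X)$ of a locally Lipschitz map $g$ is the convex hull of all limits of derivatives of $g$ at points tending to $X$ [5, §2.6]. We put $\mathcal J(X)=\partial^c\sigma(X)$.

A *frame* is a tuple $\Theta=(u_1v_1^T,\dots,u_nv_n^T)$ in which the $u_i\in\mathbb R^n$ are orthonormal and the $v_i\in\mathbb R^m$ are orthonormal. It is a *frame of $X$* if $X=\Theta^*\sigma(X)$. The following fact is standard.

**Proposition 2.1 (Frames)** *The set $\mathcal J(X)$ is the convex hull of the frames of $X$.*

*Proof.* If the singular values of $Z$ are distinct and positive, then $\sigma$ is smooth near $Z$, and its derivative is the unique frame of $Z$. At any other $Z$, the restriction of $\sigma$ to the span of a frame of $Z$ is already nondifferentiable. A limit of frames of matrices tending to $X$ is a frame of $X$. Conversely, a frame $\Theta$ of $X$ is the derivative of $\sigma$ at $\Theta^*z$ whenever $z_1>\dots>z_n>0$, and such vectors $z$ approach $\sigma(X)$. ■

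**Definition 2.2 (Hulls and Gaps)** For an integer $s\ge1$, let

$$\mathcal P_s(X)=\{A:\ LA\in L\mathcal J(X)\text{ for every linear }L:\mathbb R^n\to\mathbb R^s\}.$$

The *gap* $\gamma_s(X)$ is the infimum of the numbers $t\ge1$ such that some translate of $t\mathcal J(X)$ contains $\mathcal P_s(X)$.

These sets decrease from the *plenary hull* $\mathcal P_1(X)$ to $\mathcal P_n(X)=\mathcal J(X)$. Let $h_X$ be the support function of $\mathcal J(X)$. By separation,

$$A\in\mathcal P_s(X)\iff\langle A,B\rangle\le h_X(B)\ \text{ for all tuples }B\text{ of rank at most }s.\tag{2}$$

**Proposition 2.3 (Plenary Hull)** *The following are equivalent:*

*(i) $A\in\mathcal P_1(X)$;*

*(ii) $A^*y\in\partial^c(y^T\sigma)(X)$ for all $y\in\mathbb R^n$;*

*(iii) $A$ satisfies (1).*

*When $X=0$, they are also equivalent to each of:*

*(iv) $g(AM)\le g(\sigma(M))$ for all $M$ and all absolutely symmetric norms $g$;*

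*(v) $\|A_i\|_*\le1$ for all $i$, and $\|\sum\varepsilon_iA_i\|\le1$ for all signs $\varepsilon_i$.*

*Proof.* Clarke's chain rule [5, Theorem 2.6.6] gives $\partial^c(y^T\sigma)(X)=y^T\mathcal J(X)$, so (i) and (ii) agree.

By (2), condition (i) also says that $AM\in\mathcal J(X)M$ for all $M$. Theorem 6.8 of [13], applied in each frame of $X$, shows that $\mathcal J(X)M$ lies in the right side of (1). Conversely, $\mathcal J(X)M$ is convex and invariant under $P_{(-)}(n)_x$. It contains $\sigma'(X;M)$, by upper semicontinuity and the mean value theorem [5, Propositions 2.6.2 and 2.6.5]. Hence (i) and (iii) agree.

Let $X=0$, so that $\sigma'(X;M)=\sigma(M)$. Then (iii) gives (iv), and the $\ell_\infty$ and $\ell_1$ cases of (iv) are the dual forms of (v).

Finally assume (v), and fix $M$ and $k$. Truncating the singular values at $\sigma_k(M)$ gives $M=M'+M''$ with $\|M'\|_*+k\|M''\|=\sum_{i\le k}\sigma_i(M)$. By (v), this number bounds the sum of any $k$ of the numbers $|(AM)_i|$. So $|AM|$ is weakly majorized by $\sigma(M)$, which is (iii). ■

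For the zero matrix in $M_{n,m}$ we write $\mathcal J(n,m)$, $\mathcal P_s(n,m)$ and $\gamma_s(n,m)$. Both sets are convex and symmetric about the origin. Translates are therefore unnecessary, and $\gamma_s(n,m)$ is the least $t$ with $\mathcal P_s(n,m)\subset t\mathcal J(n,m)$.

**Lemma 2.4 (Reduction)** *Let $X\in M_{n,m}$ have rank $k=n-d<n$. Then $\gamma_s(X)\ge\gamma_s(d,m-k)$. Equality holds if the nonzero singular values of $X$ are simple.*

*Proof.* We may assume $X=\operatorname{Diag}\sigma(X)$. A frame of $X$ consists of a frame of the leading $k\times k$ block, followed by an arbitrary frame in the trailing $d\times(m-k)$ block. Hence $\mathcal J(X)=\mathcal J'\times\mathcal J(d,m-k)$ for a compact convex set $\mathcal J'$.

Passing from a tuple to the trailing blocks of its last $d$ members does not increase its rank. So (2) gives

$$\mathcal J'\times\mathcal P_s(d,m-k)\subset\mathcal P_s(X).\tag{3}$$

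Projecting onto the second factor proves the inequality.

If the nonzero singular values are simple, $\mathcal J'$ is a single point $A'$. Let $A\in\mathcal P_s(X)$. Each entry of each $A_i$ is given by a test of rank one, so every entry that is constant on $\mathcal J(X)$ has that same value at $A$. Thus $A=(A',A'')$, with $A''$ supported in the trailing block. Tests supported there show that $A''\in\mathcal P_s(d,m-k)$. So equality holds in (3), and the gaps agree. ■

## 3 Factorization

In Sections 3–5 we work at the zero matrix, where the support function is

$$h(B)=\max\Big\{\sum_iu_i^TB_iv_i:\ (u_i)\text{ and }(v_i)\text{ orthonormal}\Big\}.$$

A *density* is a real positive semidefinite matrix of trace one.

**Theorem 3.1 (Noncommutative Grothendieck Inequality [8])** *Let $\Phi$ be a real bilinear form on $M_{k,k}\times M_{l,l}$ with $|\Phi|\le\mu$ on pairs of contractions. There are densities $S,S',T,T'$ such that, for all $U$ and $V$,*

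$$|\Phi(U,V)|\le2\mu\big(\langle S,UU^T\rangle+\langle S',U^TU\rangle\big)^{1/2}\big(\langle T,VV^T\rangle+\langle T',V^TV\rangle\big)^{1/2}.$$

Haagerup's statement is for complex forms and has no factor 2. The version above follows by complexifying $\Phi$ and taking real parts of the density matrices. Indeed, the real and imaginary parts of a contraction are contractions, and $\operatorname{Re}\Phi(U,V)=\Phi(\operatorname{Re}U,\operatorname{Re}V)-\Phi(\operatorname{Im}U,\operatorname{Im}V)$. So the complexified form has norm at most $2\mu$.

**Definition 3.2 (Weights)** A *weight* is a triple $(S,T,c)$, where $S\in M_{n,n}$ and $T\in M_{m,m}$ are positive semidefinite with trace at most one, and $c\in\mathbb R^n_+$ satisfies $\sum c_i\le1$. Put $S_i=S+c_iI$ and $T_i=T+c_iI$. The weight *dominates* a tuple $B$ if

$$|u^TB_iv|\le\|S_i^{1/2}u\|\,\|T_i^{1/2}v\|\quad\text{for all }i,u,v.$$

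Equivalently, $B_i=S_i^{1/2}K_iT_i^{1/2}$ for some contractions $K_i$.

**Proposition 3.3 (Domination)** *If a weight dominates $B$, then $h(B)\le2$. If $h(B)\le1/4$, then some weight dominates $B$.*

*Proof.* For the first claim, sum the inequalities $u_i^TB_iv_i\le\frac12(u_i^TS_iu_i+v_i^TT_iv_i)$.

For the second, consider $\Phi(U,V)=\sum_{i\le n}(Ue^i)^TB_i(Ve^i)$ on $M_{n,n}\times M_{m,m}$, where the $e^i$ are standard basis vectors. Square contractions are averages of orthogonal matrices, so Theorem 3.1 applies with $\mu=h(B)$. Taking $U=u(e^i)^T$ and $V=v(e^i)^T$ gives

$$|u^TB_iv|\le2h(B)\big(u^T(S+a_iI)u\big)^{1/2}\big(v^T(T+b_iI)v\big)^{1/2},\tag{4}$$

where $a_i$ and $b_i$ are the diagonal entries of $S'$ and $T'$. The weight $(S/2,T/2,(a+b)/2)$ then dominates $B$. ■

**Note 3.4** Inequality (4) gives a description of the Jacobian within a constant factor, in the spirit of [14]. Let $\mathcal Q$ consist of the tuples $A$ for which there are symmetric matrices $Y_i,Z_i$ with

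$$\begin{pmatrix}Y_i&A_i\\A_i^T&Z_i\end{pmatrix}\succeq0,\qquad\operatorname{tr}Y_i,\ \operatorname{tr}Z_i\le1,\qquad\sum Y_i\preceq I,\quad\sum Z_i\preceq I.$$

This convex set contains every frame. Writing each block matrix as a sum of positive semidefinite matrices of rank one and using (4), we get

$$\langle A,B\rangle\le h(B)\sum_i\big(\langle S+a_iI,Y_i\rangle+\langle T+b_iI,Z_i\rangle\big)\le4h(B).$$

Hence $\mathcal J(n,m)\subset\mathcal Q\subset4\mathcal J(n,m)$. The gaps found below are therefore due to the restriction on the rank of the tests.

The last lemma of this section is a weak form of the fact that the trace class has cotype 2 [17].

**Lemma 3.5 (Signs)** *Any $D_1,\dots,D_p\in M_{n,m}$ satisfy $\sum\|D_i\|_*\le4\sqrt p\,\max_\varepsilon\|\sum\varepsilon_iD_i\|_*$, where $\varepsilon$ ranges over $\{\pm1\}^p$.*

*Proof.* Pad the $D_i$ with zeros to make them square, and call the maximum $\mu$. Apply Theorem 3.1 to $\Phi(U,V)=\sum U_{ii}\langle D_i,V\rangle$. Taking $U=e^i(e^i)^T$ and maximizing over contractions $V$ gives $\|D_i\|_*\le2\sqrt2\,\mu\,(S_{ii}+S'_{ii})^{1/2}$. Now sum and use the Cauchy–Schwarz inequality. ■

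## 4 The example

Let $r\le n$, and place orthogonal $r\times r$ matrices $G_1,\dots,G_n$ in the leading corner of $M_{n,m}$. If primes denote the first $r$ coordinates, then $\sum u_i^TG_iv_i\le\sum\|u_i'\|\|v_i'\|\le r$ for orthonormal systems. Thus $h(G)\le r$, whereas $\langle G,G\rangle=nr$. Consequently, for $\Lambda>0$,

$$\Lambda^{-1}G\in\mathcal P_s(n,m)\quad\Longrightarrow\quad\gamma_s(n,m)\ge n/\Lambda.\tag{5}$$

**Example 4.1** Take $n=3$, $r=2$ and

$$G_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad G_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad G_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Since $\|G_1\pm G_2\|=\sqrt2$, the tuple $G/(1+\sqrt2)$ satisfies Proposition 2.3(v). Hence $\gamma_1(3,m)\ge3/(1+\sqrt2)>1$.

For large $n$ we choose $G$ at random. Hölder's inequality, applied to the singular values of a nonzero random matrix $Z$ with finite fourth moments, gives

$$\mathbb E\|Z\|_*\ge\big(\mathbb E\|Z\|_F^2\big)^{3/2}\big(\mathbb E\operatorname{tr}(Z^TZ)^2\big)^{-1/2}.\tag{6}$$

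A *Gaussian* matrix or vector has independent standard normal entries. For a Gaussian $k\times l$ matrix $W$ we use the standard facts $\mathbb E\operatorname{tr}(W^TW)^2=kl(k+l+1)$ and $\mathbb E\|W\|\le\sqrt k+\sqrt l$.

The next estimate is of a known type: compare [1] for matrices $M$ of rank one and [4] for Gaussian measurements. Its proof uses the comparison of Chevet and Gordon [7].

**Lemma 4.2 (Random Orthogonal Matrices)** *For all $n,r\ge1$ there are orthogonal $r\times r$ matrices $G_1,\dots,G_n$ such that every $M\in M_{r,r}$ satisfies*

$$\|GM\|=\Big(\sum_i\langle G_i,M\rangle^2\Big)^{1/2}\le6\Big(\sqrt{n/r}\,\|M\|_F+\|M\|_*\Big).\tag{7}$$

*Proof.* Let $\mathcal K=\{M:\sqrt{n/r}\,\|M\|_F+\|M\|_*\le1\}$, and let $W$ be a tuple of $n$ independent Gaussian $r\times r$ matrices. For unit vectors $y,y'\in\mathbb R^n$ and $M,M'\in\mathcal K$,

$$\mathbb E\big(y^TWM-y'^TWM'\big)^2=\|M-M'\|_F^2+\langle M,M'\rangle\|y-y'\|^2\le\|M-M'\|_F^2+\tfrac rn\|y-y'\|^2.$$

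The right side is the mean square increment of the process $\langle W_1,M\rangle+\sqrt{r/n}\,\xi^Ty$, where $\xi$ is an independent Gaussian vector. The Sudakov–Fernique inequality yields

$$\mathbb E\max_{M\in\mathcal K}\|WM\|\le\mathbb E\|W_1\|+\sqrt r\le3\sqrt r.$$

Take polar decompositions $W_i=G_i(W_i^TW_i)^{1/2}$. By orthogonal invariance the two factors are independent, and the second has mean $\kappa I$ with $\kappa=\mathbb E\|W_1\|_*/r$. By (6), $\kappa\ge\sqrt{r/3}$. Since $\mathbb E(W\mid G)=\kappa G$, Jensen's inequality gives

$$\mathbb E\max_{M\in\mathcal K}\|GM\|\le3\sqrt r/\kappa\le3\sqrt3<6.$$

Some outcome therefore satisfies (7). ■

Inequality (7) concerns one matrix $M$ at a time. The main point of the construction is that it controls all tests of rank $s$.

**Theorem 4.3 (Tests of Low Rank)** *Let $r\le n$, and let $G$ be as in Lemma 4.2. Every tuple $B$ in $M_{n,m}$ of rank at most $s$ satisfies*

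$$\langle G,B\rangle\le\big(8r+144\,ns^{1/4}r^{-1/2}+48\sqrt{ns}\,\big)\,h(B).$$

*Proof.* We may assume $h(B)=1/4$, so that a weight $(S,T,c)$ dominates $B$. Replace $B_i$, $S$ and $T$ by their leading $r\times r$ blocks. This preserves $\langle G,B\rangle$, the domination, and the bounds on the rank and the traces.

**Step 1. Removing the large $c_i$.** Fewer than $r$ indices have $c_i>1/r$. For each index,

$$\langle G_i,B_i\rangle\le\|B_i\|_*\le\|S_i^{1/2}\|_F\|T_i^{1/2}\|_F\le1+rc_i.$$

So the indices with $c_i>1/r$ contribute at most $2r$ in total. Replace the corresponding $B_i$ by zero.

Next replace $S$ and $T$ by $(S+I/r)/2$ and $(T+I/r)/2$. They are now positive definite with trace at most one, and

$$B_i=2S^{1/2}K_iT^{1/2}$$

for contractions $K_i$. Since $S$ and $T$ are invertible, the tuple $K$ has rank at most $s$.

Write $S^{1/2}=E+E'$, where $E$ is the part of $S^{1/2}$ corresponding to the eigenvalues of $S$ above $s^{-1/2}$. Then

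$$\operatorname{rank}E\le s^{1/2},\qquad\|E'\|\le s^{-1/4},\qquad\|E'\|_F\le1.$$

**Step 2. The large eigenvalues.** Let $S=\sum\alpha_ap_ap_a^T$ and $T=\sum\beta_bq_bq_b^T$ be spectral decompositions. By (7) and $r\le n$,

$$\sum_i\|EG_iT^{1/2}\|_F^2\le\sum_{a,b}\alpha_a\beta_b\,\|G(p_aq_b^T)\|^2\le144\,n/r.$$

The rank bound on $E$ and the Cauchy–Schwarz inequality now give

$$\sum_i\langle G_i,EK_iT^{1/2}\rangle\le\sum_i\|EG_iT^{1/2}\|_*\le s^{1/4}\sum_i\|EG_iT^{1/2}\|_F\le12\,ns^{1/4}r^{-1/2}.$$

**Step 3. The small eigenvalues.** Let $y^1,\dots,y^k\in\mathbb R^n$, with $k\le s$, be an orthonormal basis of the range of the linear map $K$. Put $N_l=\sum_iy^l_iK_iT^{1/2}$. Then $K_iT^{1/2}=\sum_ly_i^lN_l$, and so

$$\sum_l\|N_l\|_F^2=\sum_i\|K_iT^{1/2}\|_F^2\le n,\qquad\sum_l\|N_l\|_F\le\sqrt{ns}.$$

We have $\|E'N_l\|_F\le s^{-1/4}\|N_l\|_F$ and $\|E'N_l\|_*\le\|N_l\|_F$. Hence (7) gives

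$$\sum_i\langle G_i,E'K_iT^{1/2}\rangle=\sum_l(y^l)^TG(E'N_l)\le6\big(\sqrt{n/r}\,s^{-1/4}+1\big)\sqrt{ns}.$$

Combining the three steps, the original tuple satisfies $\langle G,B\rangle\le2r+36\,ns^{1/4}r^{-1/2}+12\sqrt{ns}$. Since $h(B)=1/4$, this is the assertion. ■

## 5 Upper estimates

Throughout this section $1\le s\le n$, $q=\lfloor\sqrt s\rfloor$ and $A\in\mathcal P_s(n,m)$. Proposition 2.3(v), together with averaging over signs, gives

$$\|A_i\|_*\le1,\qquad\sum A_iA_i^T\preceq I,\qquad\sum A_i^TA_i\preceq I.\tag{8}$$

For a weight $(S,T,c)$ define

$$N(S,T,c)=\sum_i\|S_i^{1/2}A_iT_i^{1/2}\|_*.$$

This is the maximum of $\langle A,B\rangle$ over the tuples $B$ that the weight dominates. By Proposition 3.3,

$$N(S,T,c)\le t\text{ for all weights}\quad\Longrightarrow\quad A\in4t\,\mathcal J(n,m).\tag{9}$$

We bound $N$ with two different families of tests. The first family compresses every $A_i$ to a $q\times q$ matrix.

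**Lemma 5.1 (Gaussian Compression)** *Let $r\ge q$ be an integer, and let $D\in M_{n,m}$ have rank at most $r$. Independent Gaussian matrices $\Gamma\in M_{n,q}$ and $\Gamma'\in M_{m,q}$ satisfy*

$$\mathbb E\|\Gamma^TD\Gamma'\|_*\ge\tfrac13q^{3/2}r^{-1/2}\|D\|_*.$$

*Proof.* Let $\delta\in\mathbb R^r$ list the nonzero singular values of $D$, padded with zeros. The expectation equals $\mathbb E\|W^T(\operatorname{Diag}\delta)W'\|_*$, where $W,W'$ are independent Gaussian $r\times q$ matrices. This is a convex, permutation invariant function of $\delta$. It is therefore at least $r^{-1}\|D\|_*\,\mathbb E\|Z\|_*$, where $Z=W^TW'$.

We have $\mathbb E\|Z\|_F^2=q^2r$. Conditioning on $W$ gives

$$\begin{aligned}\mathbb E\operatorname{tr}(Z^TZ)^2&=q\,\mathbb E\|W\|_F^4+q(q+1)\,\mathbb E\operatorname{tr}(W^TW)^2\\&=q^2r\big(rq+2+(q+1)(r+q+1)\big)\le9q^3r^2.\end{aligned}$$

So (6) yields $\mathbb E\|Z\|_*\ge q^{3/2}r^{1/2}/3$. ■

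**Lemma 5.2 (Factors of Low Rank)** *Let $E\in M_{n,n}$ and $F\in M_{m,m}$ be symmetric with Frobenius norm at most one. If one of them has rank at most $r$, where $r\ge q$ is an integer, then*

$$\sum_i\|EA_iF\|_*\le3\sqrt{r/q}.$$

*Proof.* Fix $\Gamma$ and $\Gamma'$. Choose contractions $K_i\in M_{q,q}$ with $\langle\Gamma^TEA_iF\Gamma',K_i\rangle=\|\Gamma^TEA_iF\Gamma'\|_*$. The tuple $B_i=E\Gamma K_i\Gamma'^TF$ has rank at most $q^2\le s$. By (2) and the Cauchy–Schwarz inequality,

$$\sum_i\|\Gamma^TEA_iF\Gamma'\|_*=\langle A,B\rangle\le h(B)\le\|E\Gamma\|_F\|F\Gamma'\|_F.$$

For independent Gaussian $\Gamma,\Gamma'$, the right side has mean at most $q$. Apply Lemma 5.1 to each term on the left. ■

**Theorem 5.3 (Small $s$)** *If $s\le\sqrt n$, then every weight satisfies $N(S,T,c)\le17\,n^{1/3}s^{-1/6}$.*

*Proof.* For positive semidefinite $R,R'$, the matrix $(R+R')^{1/2}D$ has the same trace norm as the matrix obtained by stacking $R^{1/2}D$ on $R'^{1/2}D$. That norm is at most $\|R^{1/2}D\|_*+\|R'^{1/2}D\|_*$. Using this on both sides of $A_i$, we obtain

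$$N\le\sum_i\|S^{1/2}A_iT^{1/2}\|_*+\sum_i\sqrt{c_i}\,\big(\|A_iT^{1/2}\|_*+\|S^{1/2}A_i\|_*\big)+\sum_ic_i\|A_i\|_*.\tag{10}$$

The last sum is at most one.

For the middle sum, write $T^{1/2}=F+F'$, where $F$ corresponds to the eigenvalues of $T$ above $n^{-1/2}$. Then $\operatorname{rank}F\le\sqrt n$ and $\|F'\|\le n^{-1/4}$. By (8),

$$\sum_i\|A_iF\|_*^2\le\sqrt n\sum_i\|A_iF\|_F^2\le\sqrt n,\qquad\sum_i\|A_iF'\|_*^2\le\sqrt n.$$

The Cauchy–Schwarz inequality gives $\sum\sqrt{c_i}\,\|A_iT^{1/2}\|_*\le2n^{1/4}$. The same argument applies to $S$, so the middle sum is at most $4n^{1/4}$.

For the first sum, let $r=\lceil(n^2q)^{1/3}\rceil\ge q$. This time split $S^{1/2}=E+E'$ and $T^{1/2}=F+F'$ at the eigenvalue $1/r$ of $S$ and $T$. Then $E$ and $F$ have rank at most $r$, while $\|E'\|,\|F'\|\le r^{-1/2}$. We have

$$S^{1/2}A_iT^{1/2}=EA_iT^{1/2}+E'A_iF+E'A_iF'.$$

Lemma 5.2 handles the first two terms, and (8) handles the third. Since $q\ge\sqrt s/2$, the first sum in (10) is at most

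$$6\sqrt{r/q}+n/r\le(6\sqrt2+1)(n/q)^{1/3}\le12\,n^{1/3}s^{-1/6}.$$

Finally, $s\le\sqrt n$ implies $1\le n^{1/4}\le n^{1/3}s^{-1/6}$. Adding the three bounds completes the proof. ■

The second family of tests divides the indices into groups and uses one matrix, up to sign, on each group.

**Theorem 5.4 (Large $s$)** *If $s\ge\sqrt n$, then every weight satisfies $N(S,T,c)\le14\sqrt{n/s}$.*

*Proof.* Relabel the indices so that $c_1\ge\dots\ge c_n$. Put $p=\lceil n/s\rceil$, and note that $p\le s$. Divide the indices into consecutive groups $I_1,\dots,I_l$ of size $p$, the last possibly smaller. Then $l\le s$.

A tuple supported on $I_1$ has rank at most $s$. By (2) and Proposition 3.3, the group $I_1$ therefore contributes at most 2 to $N$.

Set $c_i'=0$ on $I_1$. For $i\in I_j$ with $j\ge2$, let $c_i'$ be the average of $c$ over $I_{j-1}$. Then $(S,T,c')$ is a weight, and $c_i'\ge c_i$ outside $I_1$. Each remaining term of $N$ is thus at most $\|D_i\|_*$, where

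$$D_i=(S+c_i'I)^{1/2}A_i(T+c_i'I)^{1/2}.$$

For each $j\ge2$, Lemma 3.5 supplies signs $\varepsilon_i$ and a contraction $K_j$ with

$$\sum_{i\in I_j}\|D_i\|_*\le4\sqrt p\,\Big\langle\sum_{i\in I_j}\varepsilon_iD_i,\ K_j\Big\rangle.$$

Define $B_i=0$ on $I_1$, and $B_i=\varepsilon_i(S+c_i'I)^{1/2}K_j(T+c_i'I)^{1/2}$ on $I_j$ for $j\ge2$. This tuple is dominated by $(S,T,c')$. It has rank at most $s$, because $c'$ is constant on each group. Hence $\langle A,B\rangle\le2$, and

$$N(S,T,c)\le2+8\sqrt p\le14\sqrt{n/s}.\qquad■$$

## 6 The main result

Recall that $\varphi(d,s)$ equals $d^{1/3}s^{-1/6}$ for $s\le\sqrt d$, and equals $(d/s)^{1/2}$ for $s\ge\sqrt d$.

**Theorem 6.1 (Sharp Gap)** *Let $X\in M_{n,m}$, with $n\le m$, have exactly $d\ge1$ zero singular values, and let $1\le s\le d$. Then*

$$\gamma_s(X)\ge\tfrac1{208}\,\varphi(d,s).$$

*If the nonzero singular values of $X$ are simple, and in particular if $X=0$, then also*

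$$\gamma_s(X)\le68\,\varphi(d,s).$$

*Proof.* By the Reduction Lemma (2.4) we may assume that $X=0$ and $d=n$. The upper bound follows from (9) and Theorems 5.3 and 5.4.

For the lower bound, put $\rho=n^{2/3}s^{1/6}$ and $r=\lceil\rho\rceil\le n$. Then $r\le2\rho$ and $ns^{1/4}r^{-1/2}\le\rho$. Theorem 4.3 and (2) show that $\Lambda^{-1}G\in\mathcal P_s(n,m)$ for

$$\Lambda=160\rho+48\sqrt{ns}\le208\max\{\rho,\sqrt{ns}\}=208\,n/\varphi(n,s).$$

Now apply (5). ■

The case $s=1$, $X=0$ can be stated without nonsmooth analysis. It gives the exact order of the failure of Birkhoff's theorem for maps from matrices to vectors.

**Corollary 6.2 (Birkhoff Decompositions)** *Suppose that a linear map $A:M_{n,m}\to\mathbb R^n$ satisfies $g(AM)\le g(\sigma(M))$ for all $M$ and all absolutely symmetric norms $g$. Then there are finitely many orthogonal matrices $U_j,V_j$ and reals $\lambda_j$ with*

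$$AM=\sum_j\lambda_j\operatorname{diag}(U_j^TMV_j)\ \text{ for all }M,\qquad\sum_j|\lambda_j|\le68\,n^{1/3}.$$

*For all $n\le m$, some such map $A$ requires $\sum_j|\lambda_j|\ge n^{1/3}/208$ in every representation of this form.*

*Proof.* By Proposition 2.3, the maps in question form $\mathcal P_1(n,m)$. The maps $M\mapsto\operatorname{diag}(U^TMV)$ are the frames. A representation with $\sum|\lambda_j|\le t$ thus exists exactly when $A\in t\mathcal J(n,m)$. ■

**Corollary 6.3 (Number of Combinations)** *Let $t\ge1$, let $X$ have exactly $d\ge(208t)^4$ zero singular values, and let $1\le s\le d$. If $\gamma_s(X)\le t$, then $s\ge d/(208t)^2$. Conversely, if the nonzero singular values of $X$ are simple and $s\ge68^2d/t^2$, then $\gamma_s(X)\le t$.*

*Proof.* If $\gamma_s(X)\le t$, then $\varphi(d,s)\le208t$. So either $s\ge d/(208t)^2$ or $s\ge d^2/(208t)^6$. By the assumption on $d$, the second inequality implies the first. The converse follows from $\varphi(d,s)\le\sqrt{d/s}$. ■

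Finally, the example is not detected by the chain rule for nonlinear singular value functions either.

**Corollary 6.4 (Singular Value Functions)** *For $1\le s\le n\le m$, there is a linear map $A:M_{n,m}\to\mathbb R^n$ with the following two properties.*

*(i) Every locally Lipschitz map $g:\mathbb R^n\to\mathbb R^s$ with absolutely symmetric components satisfies $\partial^cg(0)\,A\subset\partial^c(g\circ\sigma)(0)$.*

*(ii) $A\notin t\,\partial^c\sigma(0)$ for $0<t<\varphi(n,s)/208$.*

*Proof.* Take $A=\Lambda^{-1}G$ from the proof of Theorem 6.1. The computation preceding (5) gives (ii).

For (i), let $\Theta$ be a frame, and let $z$ be a point at which $g$ is differentiable. By [13, Corollaries 7.4 and 7.7], the map $g\circ\sigma$ is differentiable at $\Theta^*z$, with derivative $Dg(z)\,\Theta$. Letting $z\to0$ and taking convex hulls in each factor, we find that

$$L\,\mathcal J(n,m)\subset\partial^c(g\circ\sigma)(0)\quad\text{for every }L\in\partial^cg(0).$$

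Since $A\in\mathcal P_s(n,m)$, the set on the left contains $LA$. ■

## References

[1] G. AUBRUN. On almost randomizing channels with a short Kraus decomposition. *Communications in Mathematical Physics*, 288:1103–1116, 2009.

[2] A. BEN-TAL and A. NEMIROVSKI. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM Journal on Optimization*, 12:811–833, 2002.

[3] A. BLUHM and I. NECHITA. Maximal violation of steering inequalities and the matrix cube. *Quantum*, 6:656, 2022. arXiv:2105.11302.

[4] E.J. CANDÈS and Y. PLAN. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57:2342–2359, 2011.

[5] F.H. CLARKE. *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[6] K. GILMAN, S. BURER, and L. BALZANO. A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653, 2022.

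[7] Y. GORDON. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289, 1985.

[8] U. HAAGERUP. The Grothendieck inequality for bilinear forms on C\*-algebras. *Advances in Mathematics*, 56:93–116, 1985.

[9] J.W. HELTON, I. KLEP, S. McCULLOUGH, and M. SCHWEIGHOFER. Dilations, linear matrix inequalities, the matrix cube problem and beta distributions. *Memoirs of the American Mathematical Society*, 257(1232), 2019.

[10] J.-B. HIRIART-URRUTY. Characterizations of the plenary hull of the generalized Jacobian matrix. *Mathematical Programming Study*, 17:1–12, 1982.

[11] C. IMBERT. Support functions of the Clarke generalized Jacobian and of its plenary hull. *Nonlinear Analysis*, 49:1111–1125, 2002.

[12] M. KOTOWSKI and M. OSZMANIEC. Pretty-good simulation of all quantum measurements by projective measurements. arXiv:2501.09339, 2025.

[13] A.S. LEWIS and H.S. SENDOV. Nonsmooth analysis of singular values. Part I: Theory. *Set-Valued Analysis*, 13:213–241, 2005.

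[14] A. NAOR, O. REGEV, and T. VIDICK. Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing*, 10:257–295, 2014.

[15] G. PISIER. Grothendieck's theorem for noncommutative C\*-algebras, with an appendix on Grothendieck's constants. *Journal of Functional Analysis*, 29:397–415, 1978.

[16] T.H. SWEETSER. A minimal set-valued strong derivative for vector-valued Lipschitz functions. *Journal of Optimization Theory and Applications*, 23:549–562, 1977.

[17] N. TOMCZAK-JAEGERMANN. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ $(1\le p<\infty)$. *Studia Mathematica*, 50:163–182, 1974.
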